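# How Many Calibration Parameters Does Multiple Risk Control Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rolling Risk Control keeps $k$ risks below a target $r$ on arbitrary data by maintaining one calibration parameter per risk. We ask whether fewer parameters can do the same without enlarging prediction sets that are already valid. For deterministic methods whose update is continuous in the losses, they cannot. With $d<k$ parameters, such a method must either let a risk reach an explicit level $\psi(d/k)>r$ or be conservative on a perfectly calibrated model. When $d/k\ge 2r$, this level is $rk/d$. Averaging the risks in $d$ pools attains the whole trade-off, exactly whenever the best pool size is an integer. Private randomness changes the answer. We give a method that audits randomly chosen risks and needs only two parameters, for every $k$, even against an adaptive adversary. With $S$ bits of memory and a fixed step size, its cumulative excess risk over $T$ rounds is $\tilde O(\sqrt{kT/S})$, which is optimal up to logarithmic factors for $S$ between polylogarithmic and order $k$.

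## 1 Introduction

An online predictor is often held to many requirements at once. A depth estimator on a car should be reliable in every part of the image, and it should stay reliable when the scene changes. Rolling Risk Control, or `Rolling RC` (Feldman et al., 2022), provides such guarantees on arbitrary data. It attaches a calibration parameter to each risk and combines the parameters into one number that sets the size of the prediction set. Since only one number is finally used, keeping a parameter for every risk looks redundant. Feldman et al. remark in passing that the number of parameters might be made independent of the number of risks. This paper determines when that is possible.

Formally, at time $t$ a *controller* chooses a level $\lambda_t\in[0,1]$ and outputs the set $C_t(\lambda_t)$ from a nested family. The set $C_t(0)$ is the model's own prediction, and $C_t(1)$ is the whole label space, which we call the *trivial set*. There are $k$ loss curves
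$$\ell^i_t(\lambda)=L_i(Y_t,C_t(\lambda))\in[0,1],\qquad i=1,\dots,k,$$
each non-increasing in $\lambda$, with $\ell^i_t(1)=0$. The controller observes the vector $l_t=\ell_t(\lambda_t)\in[0,1]^k$. A *stream* is any sequence of such curves. The *worst-case risk* of a deterministic controller is
$$\mathcal R=\sup_{\text{streams}}\ \limsup_{T\to\infty}\ \max_i\frac1T\sum_{t=1}^T l^i_t .\tag{1}$$
The controller is *valid* at the target $r\in(0,1)$ if $\mathcal R\le r$.

Validity alone needs no parameters, since the trivial set is always available. We therefore also measure unnecessary enlargement. A random stream is *calibrated at $\lambda^*$* if $\mathbb E[\ell^i_t(\lambda^*)\mid \ell_1,\dots,\ell_{t-1}]\le r$ for all $t$ and $i$. The *waste* of a controller is
$$\mathcal W=\sup\ \limsup_{T\to\infty}\ \frac1T\sum_{t=1}^T\mathbb E(\lambda_t-\lambda^*)_+ ,\tag{2}$$
where the supremum is over all $\lambda^*$ and all streams calibrated at $\lambda^*$. We would like $\mathcal R\le r$ and $\mathcal W=0$ together.

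Our first result is that a deterministic, continuous controller needs exactly $k$ parameters for this. More precisely, Theorem 1 shows that $d<k$ parameters force $\mathcal R\ge\psi(d/k)(1-\mathcal W)$ for an explicit function $\psi$, and Theorem 2 shows that pooling the risks attains this bound up to the rounding of pool sizes. Theorem 3 shows that discontinuous updates at finite precision do not escape: they need order $k$ bits.

Our second result is that randomization removes the dependence on $k$. In Section 4 we introduce `Audited Rolling RC`, which runs the single-risk update on the alarms of random audits. Theorem 4 gives its finite-horizon guarantees, Theorem 5 shows that two parameters suffice in the long run, and Theorem 6 shows that its use of memory is nearly optimal.

### 1.1 Region-Wise Risk Control for Depth Estimation

Divide a depth image into $k=100$ regions. Charge each region the average distance by which its intervals miss the true depth, capped at one, and set $r=0.05$. The table gives the best guarantees that a deterministic, continuous controller can offer over all streams of loss curves. Its entries are exact values from Theorems 1 and 2.

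| Parameters $d$ | 100 | 50 | 20 | 10 | 1 |
|---|---|---|---|---|---|
| Least worst-case risk with no waste | 0.05 | 0.10 | 0.25 | 0.50 | 0.95 |
| Least waste of a valid controller | 0 | 1/2 | 4/5 | 9/10 | 18/19 |

For example, every valid controller with 20 parameters outputs the trivial set at least 80% of the time on some stream for which the model already meets all 100 targets at every step. The randomized controller of Theorem 5 is valid and has no waste with two parameters.

## 2 Background

Adaptive conformal inference (Gibbs and Candès, 2021) controls miscoverage on arbitrary data with one parameter. `Rolling RC` extends it to general losses and to $k$ risks through the updates $\theta^i_{t+1}=\theta^i_t+\gamma(l^i_t-r)$. Multivalid conformal prediction (Bastani et al., 2022) likewise keeps separate statistics for each of its constraints. For exchangeable data, multiple risks are treated by Angelopoulos et al. (2022) and Joshi et al. (2025). Yeh et al. (2026) add efficiency guarantees to online control of a single risk. They also show, in the spirit of Mannor et al. (2009), that one cannot compete with a level that is valid only on average in hindsight. This is why (2) uses levels that are valid throughout. We know of no earlier bounds on the state needed for risk control.

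The closest results on memory concern learning with $k$ experts. Shamir (2014) and Srinivas et al. (2022) prove regret lower bounds of order $\sqrt{kT/S}$ with $S$ bits. Peng and Rubinstein (2023) nearly match them against an oblivious adversary. They also show that an adaptive adversary forces about $\sqrt k$ bits for any sublinear regret. Woodruff et al. (2023) prove lower bounds for deterministic algorithms by altering inputs that the memory fails to record. Our Theorem 3 uses that idea, and our Theorem 6 adapts Shamir's hide-and-seek argument. In contrast with the experts problem, we obtain the oblivious rate against an adaptive adversary, down to polylogarithmic memory.

Bounds in bits say nothing about real parameters of unlimited precision. For these we use topology, as is done for the dimension of message spaces (Mount and Reiter, 1974) and of neural representations of sets (Wagstaff et al., 2022). Our proof follows the equivariant method of Bárány et al. (1981) and Alon (1987), which Dobbins (2015) applied to skeleta of polytopes. The method is standard. What is new is the inequality it yields here and the fact that an online algorithm attains it.

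## 3 Deterministic Controllers

### 3.1 General Formulation

A *controller with $d$ parameters* has a state $\theta_t\in\mathbb R^d$, a fixed initial state, and Borel maps $h_t,U_t$ with
$$\lambda_t=h_t(\theta_t),\qquad \theta_{t+1}=U_t(\theta_t,l_t).\tag{3}$$
It is *continuous* if $U_t(\theta,\cdot)$ is continuous for every $t$ and $\theta$. The dependence on time and on the state is otherwise unrestricted. Thus (3) allows any step-size schedule and any restarts. It includes `Rolling RC` with any fixed stretching function and any aggregation rule.

The answer is expressed through $\psi(0)=1$ and
$$\psi(x)=1-x\max_{1\le g\le 1/x} g(1-rg),\qquad 0<x\le1. \tag{4}$$
The maximum is attained at $g=\min\{1/x,\ \max\{1,1/(2r)\}\}$. For $r\le 1/2$ this gives
$$\psi(x)=\begin{cases} r/x, & x\ge 2r,\\ 1-x/(4r), & x\le 2r,\end{cases}$$
and for $r\ge1/2$ it gives $\psi(x)=1-(1-r)x$. In both cases $\psi$ is convex and strictly decreasing, with $\psi(1)=r$ and $\psi(x)\le\min\{1,r/x\}$.

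Write $N_T=|\{t\le T:\lambda_t<1\}|$ for the number of rounds with a non-trivial output.

### 3.2 The Cost of Using Fewer Parameters

**Theorem 1.** *Suppose that a deterministic, continuous controller has $1\le d<k$ parameters. Then there exist*

* *a random stream with independent rounds and $\mathbb E\,\ell^i_t(0)=r$ for all $t,i$, and*
* *$k$ fixed streams, one for each risk,*

*on all of which the controller passes through the same non-random sequence of states. For every $T$ there is an $i$ such that, on the $i$-th fixed stream,*
$$\sum_{t=1}^T l^i_t\ \ge\ \psi(d/k)\,N_T .$$
*Consequently, $\mathcal R\ge\psi(d/k)\,(1-\mathcal W)$.*

In words, the controller cannot tell a perfectly calibrated model from one that fails badly on a single risk. If it is valid, then $\limsup N_T/T\le r/\psi(d/k)$ on the calibrated stream. This bound equals $d/k$ when $d/k\ge 2r$. Even removing one of the $k$ parameters makes validity incompatible with zero waste. All proofs are in Appendix A.

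### 3.3 Pooling the Risks

A simple way to save parameters is to form $d$ disjoint pools of risks and run `Rolling RC` on the pool averages. Controlling an average of $g$ non-negative losses at level $r$ controls each of them at level $gr$. When $d$ is small, it is better to keep the pools small and let the risks take turns being pooled. The variable $g$ in (4) is the pool size. The next theorem shows that no continuous method improves on this scheme, apart from rounding.

**Theorem 2.** *Suppose that $1\le d\le k$, and let $g^*=\min\{k/d,\ \max\{1,1/(2r)\}\}$. For every $\omega\in[0,1]$ there is a deterministic, continuous controller with $d$ parameters such that*
$$\mathcal W\le\omega,\qquad \mathcal R\le\big(\psi(d/k)+\rho\big)(1-\omega).$$
*Here $\rho=0$ if $g^*$ is an integer, and $\rho= rd/(4k)$ otherwise.*

When $g^*$ is an integer, the optimal trade-off is therefore exactly the line $\mathcal R=\psi(d/k)(1-\mathcal W)$. For $d=k$ the controller is `Rolling RC` with max aggregation, restarted with decreasing step sizes, and it achieves $\mathcal R\le r$ and $\mathcal W=0$.

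### 3.4 Discontinuous Updates

Some restriction on the update is necessary, because a discontinuous map can interleave the digits of $k$ numbers into one. At finite precision this trick saves little.

**Theorem 3.** *Suppose that a deterministic controller, not necessarily continuous, has at most $e^s$ possible states at each time. Fix $0<u\le 1/r-1$ and let $c=r(1+u)e^{-us/k}$. There is an i.i.d. stream calibrated at $0$ with the following property. For every $T$, some fixed stream and some risk $i$ satisfy*
$$\sum_{t=1}^T l^i_t\ \ge\ c\,\mathbb E N_T-1,$$
*where $\mathbb E N_T$ is computed on the i.i.d. stream. Moreover, $\mathcal R\ge c\,(1-\mathcal W)$.*

If $s<k$, then $c>r$ for small $u$. A valid controller without waste thus needs at least $e^k$ states. If $rk\le s<k$, the choice $u=k/s-1$ gives $c\ge rk/(es)$, the analogue of the factor $k/d$ above.

## 4 Proposed Method: Audited Rolling RC

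We now let the maps in (3) depend on a private random seed. An *adaptive adversary* chooses $\ell_t$ knowing $\lambda_1,\dots,\lambda_t$, but not the seed.

### 4.1 Replacing $k$ Risks by One Alarm

The method employs a few *auditors*. Each follows a randomly chosen risk for a block of time and raises an alarm if the losses are implausibly high. The level is then set by the single-risk `Rolling RC` update, with the alarm as its loss. Blocks of several lengths, as in strongly adaptive learning (Daniely et al., 2015), catch both short severe failures and long mild ones.

**Algorithm 1** (`Audited Rolling RC`).

**Input:** a horizon $T$, a set $\mathcal L$ of block lengths, $m$ auditors per length, a threshold $A\ge1$, a step size $\gamma\in(0,1]$, and an alarm rate $\eta\in[0,1)$.

**Process:** Set $\theta_1=0$. For $t=1,\dots,T$:

1. Each auditor whose length $w$ divides $t-1$ starts a block. It draws an independent uniform index from $\{1,\dots,k\}$ and sets its counter to $0$.
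2. Choose $\lambda_t=\min\{\theta_t,1\}$ and observe $l_t$.
3. Each auditor adds $l^i_t-r$ to its counter, where $i$ is its index.
4. Set $e_t=1$ if some auditor whose length $w$ divides $t$ has a counter above $A\sqrt w$. Otherwise set $e_t=0$. If $e_t=1$, reset all counters to $0$.
5. Update $\theta_{t+1}=\max\{0,\ \theta_t+\gamma(e_t-\eta)\}$.

**Output:** the sets $C_t(\lambda_t)$.

The indices form the seed, and the parameters are $\theta_t$ and the $m|\mathcal L|$ counters. If steps 4 and 5 are postponed to the start of the next round, the update is affine in $l_t$. So for each value of the seed this is a continuous controller.

Define the *violation* $V_T=\max_i\sum_{t\le T}(l^i_t-r)$. Call $\lambda^*$ *$A$-adequate* on a time interval $J$ if
$$\sum_{t\in I}\big(\ell^i_t(\lambda^*)-r\big)\le A\sqrt{|I|}\quad\text{for every $i$ and every interval } I\subseteq J .$$
If a stream is calibrated at $\lambda^*$, the Azuma–Hoeffding inequality gives
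$$\mathbb P\Big(\sum_{t\in I}(\ell^i_t(\lambda^*)-r)>z\Big)\le e^{-2z^2/|I|}\qquad(z>0).\tag{5}$$
Hence $\lambda^*$ is $A$-adequate on $[1,T]$ with probability at least $1-\delta$ once $A^2\ge\frac12\ln(kT^2/\delta)$.

**Theorem 4.** *Suppose that Algorithm 1 is run with $\mathcal L=\{1,2,4,\dots,2^{H-1}\}$, where $H=\lfloor\log_2T\rfloor+1$. Let $K=\eta T+1/\gamma+1$ and $\delta\in(0,1)$.*

*(a) Against any adaptive adversary, with probability at least $1-\delta$,*
$$V_T\le K+A\sqrt{(K+1)\,T\,\Big(2H+\frac km\ln\frac{kT}\delta\Big)} .$$

*(b) If $\lambda^*$ is $A$-adequate on $[1,T]$, then $\lambda_t\le\lambda^*+\gamma$ for all $t\le T$. If $\eta>0$ and $\lambda^*$ is $A$-adequate only on $[t_0,t_1]$, the same bound holds for $t_0+2/(\gamma\eta)\le t\le t_1$.*

Part (b) holds for every seed. It says that the method never overshoots an adequate level by more than one step, and that it recovers after a distribution shift. Adaptivity does not help the adversary because, between alarms, the outputs do not depend on which risks are being audited.

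### 4.2 Two Parameters Suffice

For the long-run guarantee, one auditor is enough.

**Theorem 5.** *For every $k$ there is a randomized, continuous controller with two parameters such that:*

*(a) against any adaptive adversary, $\limsup_T V_T/T\le0$ almost surely;*

*(b) on any stream calibrated at $\lambda^*$, $\limsup_t\lambda_t\le\lambda^*$ almost surely. In particular, $\mathcal W=0$.*

### 4.3 The Optimal Use of Memory

The number of risks no longer determines the number of parameters, but it still affects the speed of convergence. To quantify this we count bits.

Round the losses down to multiples of $1/T$. This changes the bound on $V_T$ by at most $1$ and preserves adequacy. Each auditor then stores an index and a rounded sum. The time of the last alarm is stored once. The value $\theta_t$ is determined by the last time it was zero and the number of alarms since then. The total is $S=O(m\log T\log(kT))$ bits.

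For fixed $\gamma<1$, $\eta\le1/T$, $m\le k$ and $A^2=\max\{1,\frac12\ln(kT^2/\delta)\}$, Theorem 4 therefore gives
$$V_T=\tilde O\big(\sqrt{kT/S}\big).$$
On a stream calibrated at $0$, the method also avoids the trivial set altogether with probability at least $1-\delta$. No controller does substantially better.

**Theorem 6.** *Suppose that a randomized controller has at most $e^s$ possible states at each time, not counting its seed, where $s>0$. Let $v=r(1-r)$, assume $\min\{T,k/s\}\ge16/v^2$, and set*
$$\Delta=\frac v8\min\big\{T,\sqrt{kT/s}\big\}.$$
*Then at least one of the following holds.*

*(i) On an i.i.d. stream calibrated at $0$, the controller outputs the trivial set more than $\Delta$ times with probability greater than $1/4$.*

*(ii) On some i.i.d. stream, $V_T\ge\Delta$ with probability at least $1/4$.*

## 5 Conclusion

Among deterministic, continuous methods, the $k$ parameters of `Rolling RC` are all necessary, and pooling is the best way to get by with fewer, up to rounding. A private source of randomness reduces the requirement to two parameters. The number of risks then appears only in the rate of convergence.

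Three points remain open. When $g^*$ is not an integer, Theorems 1 and 2 differ by at most $rd/(4k)$. Theorem 6 matches Theorem 4 in $k$, $T$ and $S$ up to logarithms, but it does not address the dependence on $\gamma$ and $\eta$. Finally, the lower bounds allow arbitrary loss vectors, and risks with known structure, such as averages over overlapping image regions, may need fewer parameters.

## Appendix A: Theoretical Results

The lower bounds use streams of the form
$$\ell_t(\lambda)=\mathbf 1\{\lambda<1\}\,x_t,\qquad x_t\in[0,1]^k.\tag{6}$$
They arise, for example, when $Y_t=x_t$, the controller either predicts $\{0\}^k$ or outputs the trivial set, and $L_i$ is the distance from the $i$-th coordinate of $Y_t$ to the $i$-th projection of the set.

### A.1 Proof of Theorem 1

We use the following form of Dold's theorem (Dold, 1983; Matoušek, 2003, Section 6.2).

> Let a non-trivial finite group act freely on an $(n-1)$-connected finite cell complex and freely on the sphere $S^{n-1}$. Then there is no continuous equivariant map from the complex to the sphere.

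We first show that every continuous summary of the losses confuses a calibrated distribution with large losses.

**Lemma 1.** *Let $1\le d<k$ and let $G:[0,1]^k\to\mathbb R^d$ be continuous. There is a non-empty compact set $F\subseteq[0,1]^k$ on which $G$ is constant, such that*
$$(r,\dots,r)\in\operatorname{conv}F\qquad\text{and}\qquad\frac1k\sum_{i=1}^k\max_{x\in F}x^i\ \ge\ \psi(d/k).$$

*Proof.* Fix a prime $q\ge k$. Let $P$ be the polytope of $k\times q$ matrices with entries in $[0,1]$ in which every row has mean $r$. It has dimension $k(q-1)$. Put $n=d(q-1)<\dim P$, and let $P^{(n)}$ be the union of the faces of dimension at most $n$. As the $n$-skeleton of a contractible cell complex, $P^{(n)}$ is $(n-1)$-connected.

The group $\mathbb Z_q$ acts on $P$ by cyclically permuting the columns. Since $q$ is prime, a matrix fixed by a non-identity element has equal columns, so all its entries equal $r$. That matrix lies in the relative interior of $P$. Hence the action on $P^{(n)}$ is free.

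Let $Z=\{(z_1,\dots,z_q)\in(\mathbb R^d)^q:\sum_j z_j=0\}$. This space has dimension $n$, and cyclic shifts act freely on its unit sphere. For a matrix with columns $x_1,\dots,x_q$, define
$$\Gamma(x_1,\dots,x_q)=\Big(G(x_j)-\frac1q\sum_{j'=1}^qG(x_{j'})\Big)_{j=1}^q\in Z .$$
If $\Gamma$ had no zero on $P^{(n)}$, then $\Gamma/\|\Gamma\|$ would contradict Dold's theorem. So some matrix in $P^{(n)}$ satisfies $G(x_1)=\dots=G(x_q)$. Let $F_q$ be its set of columns. The mean of the columns is $(r,\dots,r)$.

Let $f_i$ be the number of entries of row $i$ that lie strictly between $0$ and $1$. The smallest face of $P$ containing the matrix has dimension $\sum_i\max\{f_i-1,0\}$, which is at most $n$. Thus $\sum_i f_i\le d(q-1)+k$, and
$$\frac1k\sum_i\frac{f_i}q\le\frac dk+\frac1q\le1 .$$

Let $a_i$ be the largest entry of row $i$. If $a_i=1$, then $a_i\ge\psi(f_i/q)$. If $a_i<1$, the row sum $rq$ is carried by its $f_i$ fractional entries, so $a_i\ge rq/f_i\ge\psi(f_i/q)$. Since $\psi$ is convex and decreasing,
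$$\frac1k\sum_i a_i\ \ge\ \psi\Big(\frac dk+\frac1q\Big).$$

Finally, let $q\to\infty$ along a subsequence on which $F_q$ converges in the Hausdorff metric to a compact set $F$. By uniform continuity, $G$ is constant on $F$. The convex hulls and the coordinate maxima converge as well, which gives both conclusions. ∎

We now apply the lemma once in each round.

*Proof of Theorem 1.* Define states recursively. Given $\theta_t$, set $\lambda_t=h_t(\theta_t)$ and apply Lemma 1 to the continuous map
$$G_t(x)=U_t\big(\theta_t,\ \mathbf 1\{\lambda_t<1\}\,x\big).$$
Let $F_t$ be the resulting set, and let $\theta_{t+1}$ be the value of $G_t$ on it. By induction, every stream (6) with $x_t\in F_t$ for all $t$ produces these same states and levels.

By Carathéodory's theorem, each $F_t$ carries a finitely supported distribution with mean $(r,\dots,r)$. Drawing the $x_t$ independently from these distributions gives the calibrated stream. For the $i$-th fixed stream, let $x_t$ maximize the $i$-th coordinate over $F_t$. Averaged over $i$, the total of loss $i$ on stream $i$ up to time $T$ is
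$$\sum_{t\le T}\mathbf 1\{\lambda_t<1\}\ \frac1k\sum_i\max_{x\in F_t}x^i\ \ge\ \psi(d/k)\,N_T .$$
This proves the finite-time claim. Since there are only $k$ fixed streams, it also gives $\mathcal R\ge\psi(d/k)\limsup N_T/T$. On the calibrated stream, with $\lambda^*=0$, we have $\sum_{t\le T}\lambda_t\ge T-N_T$. Hence $\mathcal W\ge1-\limsup N_T/T$, and the last claim follows. ∎

The jump in (6) is not essential. Consider instead $\ell^i_t(\lambda)=(x^i_t-\lambda)_+$, the distance from $x_t^i$ to the interval $[0,\lambda]$. The same construction gives an average loss of at least $\psi(d/k)-\lambda_t$ in round $t$. So $\mathcal R\ge\psi(d/k)-\mathcal W$ holds even when only these streams are allowed.

### A.2 Proof of Theorem 2

*Pool sizes.* Write $\chi(g)=g(1-rg)$, so that $\psi(d/k)=1-(d/k)\chi(g^*)$. We claim that there are positive integers $g_1,\dots,g_d$ with $\sum_jg_j\le k$ and
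$$\bar\psi:=1-\frac1k\sum_j\chi(g_j)\ \le\ \psi(d/k)+\rho .\tag{7}$$
If $g^*$ is an integer, take $g_j=g^*$. Otherwise, round $dg^*$ randomly to an adjacent integer, preserving its mean. The result is at most $k$. Split it into $d$ parts, each equal to $\lfloor g^*\rfloor$ or $\lceil g^*\rceil$. A uniformly chosen part has mean $g^*$ and variance at most $1/4$, so its expected $\chi$-value is at least $\chi(g^*)-r/4$. Some outcome of the rounding therefore satisfies (7).

*The controller for $\omega=0$.* Identify the risks with $\mathbb Z_k$, and fix disjoint pools of sizes $g_1,\dots,g_d$. Divide time into cycles $n=1,2,\dots$. Cycle $n$ consists of $k$ epochs of length $n$, one for each cyclic shift of the pools.

Within an epoch, let $\bar\ell^j_t$ be the average loss curve of the $j$-th shifted pool. Start from $\theta=0$ and, with $\gamma=n^{-3/4}$, use
$$\lambda_t=\min\big\{1,\ \max\{0,\theta^1_t,\dots,\theta^d_t\}\big\},\qquad\theta^j_{t+1}=\theta^j_t+\gamma\big(\bar\ell^j_t(\lambda_t)-r\big).$$
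This controller is continuous and has $d$ parameters.

*Risk.* We use the boundedness argument of Gibbs and Candès (2021) and Feldman et al. (2022). If $\theta^j_t\ge1$, all losses vanish and $\theta^j$ decreases. So $\theta^j\le1+\gamma$ throughout the epoch. Summing the updates, the total average loss of each pool over the epoch is at most $rn+n^{3/4}+1$. Each member of pool $j$ therefore has total loss at most $g_j(rn+n^{3/4}+1)$.

During a cycle, each risk spends $g_j$ epochs in pool $j$ and $k-\sum_jg_j$ epochs in no pool. Its total loss over the cycle is at most
$$n\Big(r\sum_jg_j^2+k-\sum_jg_j\Big)+O(n^{3/4})=kn\,\bar\psi+O(n^{3/4}).$$
The length of a cycle is negligible compared with the time elapsed before it. Hence $\mathcal R\le\bar\psi$.

*Waste.* Let the stream be calibrated at $\lambda^*$. Let $D\ge0$ be the maximum of $\sum_{t\in I}(\bar\ell^j_t(\lambda^*)-r)$ over all pools $j$ and all intervals $I$ in the epoch, including the empty interval.

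Suppose that $\theta^j_t>\lambda^*$, and let $\tau<t$ be the last time in the epoch with $\theta^j_\tau\le\lambda^*$. At all times strictly between $\tau$ and $t$ the level is at least $\lambda^*$, so the losses are at most those at $\lambda^*$. It follows that $\theta^j_t\le\lambda^*+\gamma+\gamma D$. Thus $(\lambda_t-\lambda^*)_+\le\gamma(1+D)$ throughout the epoch.

Inequality (5) also holds for pool averages. A union bound shows that $D>\sqrt{(n/2)\ln(dn^3)}$ has probability at most $1/n$, and always $D\le n$. So $\gamma(1+\mathbb ED)\to0$ as $n\to\infty$, and $\mathcal W=0$.

*General $\omega$.* Output the trivial set, without changing the state, on a fixed set of times of density $\omega$. Run the controller above on the remaining times. The preceding bounds apply to those times, so $\mathcal R\le(1-\omega)\bar\psi$ and $\mathcal W\le\omega$. ∎

### A.3 Proof of Theorem 3

Let $\beta=r(1+u)\le1$. Let $\mu$ be the distribution on $[0,\beta]$ with distribution function $(a/\beta)^{1/u}$. Its mean is $r$. Run the controller on (6) with the $x_t$ drawn independently from $\mu^{\otimes k}$. Define
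$$F_t=\big\{x\in[0,\beta]^k:\ U_t(\theta_t,\mathbf 1\{\lambda_t<1\}x)=\theta_{t+1}\big\},\qquad a^i_t=\sup_{x\in F_t}x^i .$$

Given $\theta_t$, the set $F_t$ is the cell containing $x_t$ in a partition with at most $e^s$ cells. The entropy of this partition is at most $s$, that is,
$$\mathbb E\big[-\ln\mu^{\otimes k}(F_t)\mid\theta_t\big]\le s.$$
Since $F_t\subseteq\prod_i[0,a_t^i]$, we also have $\mu^{\otimes k}(F_t)\le\prod_i(a^i_t/\beta)^{1/u}$. Therefore $\mathbb E[\sum_i\ln(a^i_t/\beta)\mid\theta_t]\ge-us$, and Jensen's inequality gives
$$\mathbb E\Big[\frac1k\sum_ia^i_t\ \Big|\ \theta_t\Big]\ge\beta e^{-us/k}=c .$$
Consequently, $Q_T=\sum_{t\le T}\mathbf 1\{\lambda_t<1\}\frac1k\sum_ia^i_t$ satisfies $\mathbb EQ_T\ge c\,\mathbb EN_T$.

Fix a realization and a risk $i$. Replace each $x_t$ by a point of $F_t$ whose $i$-th coordinate is at least $a^i_t-2^{-t}$. The states do not change. Averaged over $i$, the total of loss $i$ on the resulting fixed stream is at least $Q_T-1$. Choosing a realization with $Q_T\ge\mathbb EQ_T$ proves the finite-time claim.

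The same replacement shows that $\limsup Q_T/T\le\mathcal R$ for every realization. By the reverse Fatou lemma,
$$\mathcal R\ \ge\ c\limsup_T\mathbb EN_T/T\ \ge\ c\,(1-\mathcal W).\qquad∎$$

### A.4 Proof of Theorem 4

The next two lemmas hold for any set $\mathcal L$ of lengths. The *window* of an alarm at time $t$ is the interval of rounds summed by a counter that triggered it. The window ends at $t$ and contains no earlier alarm, so $\theta$ is non-increasing on it.

**Lemma 2.** *If $\lambda^*$ is $A$-adequate on the window of an alarm at time $t$, then $\theta_t<\lambda^*$. Moreover, $\theta_t<1+\gamma$ for all $t$, and there are at most $K$ alarms.*

*Proof.* Let $I$ be the window and $w\ge|I|$ the auditor's length. If $\theta_t\ge\lambda^*$, then all levels on $I$ are at least $\lambda^*$. By monotonicity of the losses, the counter is at most $A\sqrt{|I|}\le A\sqrt w$, so it cannot trigger an alarm.

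The level $1$ is always $A$-adequate. Hence $\theta$ increases only from values below $1$, which gives $\theta_t<1+\gamma$. Finally, $\gamma\sum_{t\le T}(e_t-\eta)\le\theta_{T+1}<1+\gamma$, so $\sum_te_t\le K$. ∎

A *block* is an interval $\{jw+1,\dots,(j+1)w\}\subseteq[1,T]$ with $w\in\mathcal L$ and $j\ge0$ an integer. It is *bad for $i$* if the sum of $l^i_t-r$ over it exceeds $A\sqrt w$. An interval is *quiet* if it contains no alarm.

**Lemma 3.** *Let $b=(k/m)\ln(kT/\delta)$. Against any adaptive adversary, with probability at least $1-\delta$, every quiet interval contains at most $b$ blocks that are bad for $i$, for every $i$.*

*Proof.* Fix a starting time $\tau$ and a risk $i$. Condition on the adversary's randomness and on the indices of all blocks that start before $\tau$. These determine the run before time $\tau$, including $\theta_\tau$.

Consider the hypothetical continuation in which $e_t=0$ for all $t\ge\tau$. Its levels, and hence its losses, are determined by the conditioning. List the blocks in $[\tau,T]$ that are bad for $i$ in this continuation, in order of their end times. Select the first $n=\lfloor b\rfloor+1$ of them, if there are that many.

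Suppose that in the actual run some interval $[\tau,\tau']$ is quiet and contains at least $n$ blocks bad for $i$. The actual and hypothetical runs agree on that interval, so the selected blocks exist and lie inside it. None of their $mn$ auditors drew the index $i$, since any that did would have raised an alarm at the end of its block.

These $mn$ indices are independent and uniform given the conditioning. The event therefore has probability at most
$$(1-1/k)^{mn}\le e^{-mb/k}=\frac{\delta}{kT}.$$
A union bound over $\tau$ and $i$ completes the proof. ∎

*Proof of Theorem 4(a).* Work on the event of Lemma 3, and fix $i$ and a quiet interval $I$. Partition $I$ into maximal dyadic blocks. There are at most two of each length, so at most $2H$ in total.

As long as some piece is bad for $i$, split it into its two halves. This is possible because a block of length one is never bad when $A\ge1$. Each split uses a different bad block and adds one piece. We end with at most $2H+b$ pieces, none of them bad. By the Cauchy–Schwarz inequality,
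$$\sum_{t\in I}(l^i_t-r)\le A\sqrt{(2H+b)\,|I|}.$$

By Lemma 2, $[1,T]$ consists of at most $K$ alarm rounds and at most $K+1$ quiet intervals. Each alarm round contributes at most $1$. Applying Cauchy–Schwarz again, now across the quiet intervals, gives the stated bound. ∎

*Proof of Theorem 4(b).* If $\lambda^*$ is $A$-adequate on $[1,T]$, Lemma 2 shows that $\theta$ increases only from values below $\lambda^*$. Since $\theta_1=0$, it never exceeds $\lambda^*+\gamma$.

For the second claim, let $B_t=\max\{\lambda^*,\ 1+\gamma-\gamma\eta(t-t_0)\}$. Up to and including the time of the first alarm in $[t_0,t_1]$, we have $\theta_t\le B_t$. Just after that alarm, $\theta_t\le B_t+\gamma$.

Rounds without an alarm preserve the bound $\theta_t\le B_t+\gamma$. Every later alarm in $[t_0,t_1]$ has its window inside $[t_0,t_1]$, so by Lemma 2 it leads to a value at most $\lambda^*+\gamma$. Thus $\theta_t\le B_t+\gamma$ on all of $[t_0,t_1]$. Finally, $B_t=\lambda^*$ when $t\ge t_0+2/(\gamma\eta)$. ∎

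### A.5 Proof of Theorem 5

Divide time into epochs of lengths $n=1,2,\dots$. In epoch $n$, restart Algorithm 1 with
$$\mathcal L=\{w\},\quad w=\lceil\sqrt n\rceil,\quad m=1,\quad\gamma=n^{-1/4},\quad\eta=0,\quad A^2=\max\{1,\tfrac12\ln(kn^4)\}.$$
The parameters are $\theta$ and one counter.

Apply Lemma 3 to each epoch, conditionally on the past, with $\delta=n^{-2}$. By the Borel–Cantelli lemma, its event almost surely holds in all but finitely many epochs. In such an epoch, a quiet interval consists of at most two partial blocks, at most $b$ blocks that are bad for $i$, and other blocks contributing at most $A\sqrt w$ each. Using Lemma 2, the violation within the epoch is at most
$$K+(K+1)(b+2)w+\frac{An}{\sqrt w}=O\big(k\,n^{3/4}\ln(kn)\big)=o(n).$$
An unfinished epoch is negligible compared with the elapsed time. This proves (a).

Now let the stream be calibrated at $\lambda^*$. By (5), the level $\lambda^*$ is $A$-adequate on epoch $n$ except with probability at most $n^{-2}$. So almost surely it is adequate on all but finitely many epochs. In those epochs Lemma 2 gives $\lambda_t\le\lambda^*+n^{-1/4}$. This proves the almost sure claim in (b), and bounded convergence gives $\mathcal W=0$. ∎

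### A.6 Proof of Theorem 6

The information bound follows Shamir (2014). Let
$$\varepsilon=\frac v2\min\big\{1,\sqrt{k/(sT)}\big\},$$
so that $\Delta=\varepsilon T/4$ and $\varepsilon^2T\ge4$. Use the streams (6). Under $\mathbb P_0$, all $x^i_t$ are independent Bernoulli variables with mean $r$. Under $\mathbb P_j$, coordinate $j$ has mean $r+\varepsilon$ instead.

Condition on the seed and on $\theta_1,\dots,\theta_t$. Let $\Theta$ be the next state, and put $\nu_j=\mathbb E_0[x^j_t-r\mid\Theta]$. The likelihood ratio of $\Theta$ under $\mathbb P_j$ against $\mathbb P_0$ is $1+\varepsilon\nu_j/v$. We have $\mathbb E_0\nu_j=0$ and $|\varepsilon\nu_j/v|\le1/2$. Since $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$, the conditional laws of $\Theta$ satisfy
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)\le(\varepsilon/v)^2\,\mathbb E_0\nu_j^2 .$$
Pinsker's inequality and the independence of the coordinates under $\mathbb P_0$ give
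$$2\sum_j\mathbb E_0\nu_j^2\le\sum_jI(x^j_t;\Theta)\le I(x_t;\Theta)\le s .$$

By the chain rule, the divergence between the joint laws of the seed and all the states, averaged over $j$, is at most $T\varepsilon^2s/(2v^2k)\le1/8$. For some $j$, these joint laws are therefore within total variation distance $1/4$.

Suppose that (i) fails for the stream $\mathbb P_0$. Then $\mathbb P_0(T-N_T\le\Delta)\ge3/4$, and so $\mathbb P_j(T-N_T\le\Delta)\ge1/2$. By Chebyshev's inequality,
$$\mathbb P_j\Big(\sum_{t\le T}(x^j_t-r)<2\Delta\Big)\le\frac1{\varepsilon^2T}\le\frac14 .$$
Hence, with $\mathbb P_j$-probability at least $1/4$,
$$V_T\ \ge\ \sum_{t\le T}(x^j_t-r)-(T-N_T)\ \ge\ \Delta,$$
which is (ii). ∎
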